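# Lipschitz Stochastic Kernels without Contraction: Polynomial Horizon Dependence under Doeblin's Condition and Implications for Model Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-homogeneous Markov decision processes with finitely many actions, a bounded Lipschitz cost, and a transition kernel that is $L$-Lipschitz in the Wasserstein distance, where $L>1$. The usual robustness and learning bounds either require $\beta L<1$, with $\beta$ the discount factor, or grow exponentially with the horizon. We show that this growth disappears under the one-step Doeblin condition $p(\cdot|x,a)\le M\mu(\cdot)+\sigma$ with $\sigma<1$, which requires neither continuous densities nor ergodicity. (i) On any bounded Borel metric space, the value functions are $\alpha$-Hölder for every $\alpha<1$ with $\sigma^{1-\alpha}L^\alpha<1$, with a constant that is polynomial in the horizon. The degree is $O(M\log M)$, which is optimal up to the logarithm. (ii) On $[0,1]^d$, for every $\sigma\in[0,1]$ and fixed $\beta<1$, we determine the exponent of the minimax sample complexity of control with a simulator. It equals $d+2$ exactly when $\beta^{d+2}\sigma^2L^d\le1$. The dependence on the horizon is polynomial exactly when $\sigma<1$. (iii) For models with bounded Lebesgue densities, we find the critical Hölder exponents of robustness in the strong and weak mean embedding distances of Matérn kernels. In contrast, for $d\ge3$, Lipschitz continuity in the maximum mean discrepancy of a bounded continuous kernel never suffices for polynomial sample complexity.

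## 1. Wasserstein Continuity and Domination of Stochastic Kernels

A controlled stochastic kernel on a Borel space $\mathsf X$, with a finite action set $\mathsf A$, is a measurable map
$$p:\mathsf X\times\mathsf A\to\mathcal P(\mathsf X).$$
Together with a cost $c$ and a discount factor $\beta$, it defines a Markov decision process with effective horizon $H=1/(1-\beta)$. When $p$ has to be learned, one needs to know how accurate the estimate must be and how much data near-optimal control requires.

Saldi and Yüksel [13] introduced weak and strong kernel mean embedding topologies with these questions in view. Building on [7], they showed that the discounted cost of dominated, weakly continuous models is robust under strong convergence in the essential supremum norm. They obtained the same conclusion under weak convergence when the transition densities are bounded and equicontinuous. These results give no rates. The authors set the goal of model learning with convergence guarantees, and they point to Lipschitz continuity in a familiar distance as an interpretable hypothesis. We pursue this goal in the following setting.

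> **Assumption 1.** The metric $\rho$ of $\mathsf X$ is bounded by $1$. There are constants $L>1$, $M\ge2$ and $\sigma\in[0,1]$ such that:
>
> (a) $0\le c\le1$, and $c(\cdot,a)$ is $1$-Lipschitz for every $a$.
>
> (b) $W_1\big(p(\cdot|x,a),p(\cdot|x',a)\big)\le L\rho(x,x')$ for all $x,x',a$.
>
> (c) For some $\mu\in\mathcal P(\mathsf X)$, we have $p(E|x,a)\le M\mu(E)+\sigma$ for all $x,a$ and all Borel sets $E$.

For $\sigma=0$, part (c) says that the transition densities are bounded. For $\sigma=1$ it is vacuous. It holds with some $\sigma<1$ exactly when Doeblin's condition [4] holds in one step: there are $\mu$ and $\eta>0$ such that $\mu(E)\le\eta$ implies $p(E|x,a)\le1-\eta$. This is much weaker than a common minorant, since the process may have several closed classes and may mix arbitrarily slowly.

### 1.1. Summary of Main Results

The difficulty is that each step of dynamic programming can multiply a Lipschitz constant by $\beta L$. The literature deals with this in three ways.

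**Contraction.** If $\beta L<1$, the value function is Lipschitz [6]. This hypothesis underlies the approximation rates in [14] and the Wasserstein robustness and learning rates of Zhou, Song and Yüksel [17].

**Smoothing.** If the kernel is regular in total variation, or in a stronger norm, one step already makes every bounded function regular. See, for example, [12].

**Exponential bounds.** Otherwise, model errors may compound geometrically [1]. The value function is then Hölder with any exponent below $\min\{1,\log(1/\beta)/\log L\}$ [3, 10], and this exponent tends to zero as $\beta\to1$. Maran, Metelli, Papini and Restelli [11] show that exponential dependence on the horizon is unavoidable for general Lipschitz models.

#### 1.1.1. Regularity and Sample Complexity

Our main result is that Doeblin's condition prevents this compounding, however rough the densities are. Formal statements are given in Theorems 3.3 and 4.3.

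**Theorem 1.1.** *Let Assumption 1 hold.*

*(i) Let $0<\alpha<1$ and $\sigma^{1-\alpha}L^\alpha<1$. For every $\beta<1$, the value function is $\alpha$-Hölder with constant at most $C'H^{CM\log M}$. The constants do not depend on the state space or on the particular model.*

*(ii) Let $\mathsf X=[0,1]^d$ and $|\mathsf A|\ge2$. For fixed $\beta<1$, the minimax number of simulator calls needed to find an $\epsilon$-optimal policy is $\epsilon^{-\kappa(\beta)+o(1)}$, where*
$$\kappa(\beta)=\max\Big\{d+2,\ \frac{d\log(L/\sigma)}{\log(1/(\beta\sigma))}\Big\}\quad(\sigma>0),\qquad \kappa(\beta)=d+2\quad(\sigma=0).\tag{1.1}$$
*For fixed small $\epsilon$, this number is polynomial in $H$ if and only if $\sigma<1$.*

Thus $\beta L=1$ is not a threshold for the learning exponent. The threshold is $\beta^{d+2}\sigma^2L^d=1$, and with bounded densities there is none. The lower bound $d+2$ is known for Lipschitz models [15].

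#### 1.1.2. Robustness and Kernel Mean Embeddings

Consider a Matérn kernel of Sobolev order $s$ and models with bounded Lebesgue densities. Theorem 5.1 gives robustness with every Hölder exponent below $1/s$ in the strong $L_2$ distance of [13]. It gives every exponent below $1/(2s)$ in a distance that metrizes the weak topology. Neither threshold can be raised.

Theorem 5.2 gives polynomial bounds for the average cost when $\sigma<1$ and the optimality equation has a bounded solution. Theorem 5.3 shows that, for $d\ge3$, the Wasserstein distance in Assumption 1(b) cannot be replaced by a maximum mean discrepancy.

**Relation with Quasi-Compactness.** For one fixed uncontrolled kernel, estimates like Theorem 1.1(i) belong to the theory of quasi-compact operators [8, 9]. The constants there depend on the kernel, whereas learning requires bounds that are uniform over a class. Our operator is also nonlinear.

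The main new step is to show that the bounded-density part of a kernel can create oscillations at only a bounded number of separated scales. These scales may lie anywhere, but crossing each one costs only a factor proportional to the horizon. The count is an entropy argument of the kind used for regularity lemmas [16]. The corrected iteration in Section 3 is in the spirit of nudging in data assimilation [2]. The estimator in Section 4 uses the multilevel Monte Carlo idea [5].

### 1.2. Notation and Conventions

We write $\|f\|$ for the supremum norm, $[f]_\alpha$ for the Hölder seminorm, and $\operatorname{Lip}f=[f]_1$. Set
$$P_af(x)=\int f(y)\,p(dy|x,a),\qquad Tf=\min_a\{c(\cdot,a)+\beta P_af\},\qquad V_t=T^t0 .$$
The function $V_t$ is the optimal $t$-stage cost, and here $\beta=1$ is allowed. We have
$$\|Tf-Tg\|\le\beta\|f-g\|,\qquad \operatorname{Lip}Tf\le1+\beta L\operatorname{Lip}f .\tag{1.2}$$
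Coupling and Jensen's inequality give
$$\Big|\int f\,d(\nu_0-\nu_1)\Big|\le[f]_\alpha W_1(\nu_0,\nu_1)^\alpha .\tag{1.3}$$

For $\beta<1$, let $J(\pi,x)$ be the discounted cost of a policy $\pi$. Let $V^*$ be the value function, and put $G^*(x,a)=c(x,a)+\beta P_aV^*(x)$. The *loss* of $\pi$ is $\|J(\pi,\cdot)-V^*\|$. Telescoping gives
$$J(\pi,x)-V^*(x)=\mathbb E_x^\pi\sum_{t\ge0}\beta^t\big(G^*(x_t,a_t)-V^*(x_t)\big).\tag{1.4}$$
If $\pi$ is greedy for a function $\hat G$, the difference in the $t$-th term is at most $2\max_a|\hat G-G^*|(x_t,a)$.

Constants denoted by $C$ depend only on $L,\sigma,|\mathsf A|$ and, where they occur, on $\alpha,\bar\beta,\kappa,d,s$. Positive constants $C'$ and $c'$ may also depend on $M$.

## 2. Lipschitz Projections and Active Scales

Let Assumption 1 hold. Take a jointly measurable density of the $\mu$-absolutely continuous part of $p(\cdot|x,a)$, and let $q(y|x,a)$ be its minimum with $M$. Write
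$$Q_af(x)=\int f(y)q(y|x,a)\,\mu(dy),\qquad S_a=P_a-Q_a .$$
The operator $S_a$ is positive, and $S_a1\le\sigma$. To see the latter, apply Assumption 1(c) to the set where the density exceeds $M$, together with a $\mu$-null set carrying the singular part. Neither $Q_a$ nor $S_a$ need preserve continuity.

Put $\bar P=|\mathsf A|^{-1}\sum_aP_a$ and $\nu=\sum_{k\ge0}2^{-k-1}\mu\bar P^k$. Then $\mu\le2\nu$ and $\nu P_a\le2|\mathsf A|\nu$. Let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\nu)$. The Jensen and Cauchy–Schwarz inequalities give
$$\|P_af\|_2\le\sqrt{2|\mathsf A|}\,\|f\|_2,\qquad \|Q_af\|\le\sqrt{2M}\,\|f\|_2 .\tag{2.1}$$

For $\lambda>0$, the $\lambda$-Lipschitz functions form a closed convex subset of $L_2(\nu)$. Closedness follows from almost everywhere convergence along a subsequence and McShane's extension theorem. Let $\Pi_\lambda$ be the nearest-point projection onto this set. It is nonexpansive in $L_2(\nu)$.

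**Lemma 2.1.** *Let $\psi$ be bounded and measurable.*

*(i) If $\operatorname{Lip}g\le\lambda$ and $\|g-\psi\|\le u$, then $\Pi_\lambda\psi$ has a $\lambda$-Lipschitz version with $\|g-\Pi_\lambda\psi\|\le u$.*

*(ii) Let $\|\psi\|\le1$, $\lambda\le\lambda'$ and $z=\Pi_{\lambda'}\psi-\Pi_\lambda\psi$. Then, for every Lipschitz $g$,*
$$|\langle z,g\rangle|\le\frac{\operatorname{Lip}g}{2\lambda},\qquad \langle\psi,z\rangle\ge\|z\|_2^2-\frac{\lambda}{4\lambda'} .$$

*Proof.* (i) Clip a $\lambda$-Lipschitz version of $\Pi_\lambda\psi$ to the interval $[g-u,g+u]$. The result is $\lambda$-Lipschitz and is pointwise no farther from $\psi$. By uniqueness, it is again a version of the projection.

(ii) Put $v=\psi-\Pi_\lambda\psi$ and $v'=\psi-\Pi_{\lambda'}\psi$, so that $z=v-v'$. For $\operatorname{Lip}g\le\lambda$, the variational inequality for projections gives
$$\langle v,g\rangle\le\langle v,\Pi_\lambda\psi\rangle\le\tfrac14\|\psi\|_2^2\le\tfrac14 .$$
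Taking $g=0$ shows that $\langle v,\Pi_\lambda\psi\rangle\ge0$. Scaling shows that $|\langle v,g\rangle|\le\operatorname{Lip}g/(4\lambda)$ for every Lipschitz $g$. The same holds for $v'$ and $\lambda'$, which proves the first claim. Next,
$$\langle\psi,z\rangle=\|z\|_2^2+\langle v',z\rangle+\langle v,\Pi_\lambda\psi\rangle-\langle v',\Pi_\lambda\psi\rangle .$$
The second term is nonnegative by the variational inequality for $\Pi_{\lambda'}$. The third is nonnegative as well, and the last is at least $-\lambda/(4\lambda')$. ∎

From now on we use the version given by (i) with $g=0$, so that $\|\Pi_\lambda\psi\|\le\|\psi\|$.

> **Definition 1.** Fix $\tau\in(0,1]$. A pair $(\lambda,\lambda')$ with $0<\lambda\le\lambda'$ is *quiet* if
> $$\|\Pi_{\lambda'}Q_ae-\Pi_\lambda Q_ae\|_2\le\tau$$
> for every $a\in\mathsf A$ and every measurable $e$ with $\|e\|\le1$. Otherwise it is *active*.

The next lemma bounds the number of well-separated active pairs, independently of the state space.

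**Lemma 2.2.** *Let $n=\lceil16\tau^{-2}(1+\log2M)\rceil$ and $B=2^n$. Suppose that $(\lambda_k,\lambda_k')$, $1\le k\le r$, are active pairs with $\lambda_k'\ge B\lambda_k$ and $\lambda_{k+1}\ge B\lambda_k'$. Then $r<|\mathsf A|n$.*

*Proof.* Otherwise $n$ of the pairs are active through the same action $a$. Relabel them $1,\dots,n$, in increasing order. Choose $e_k$ with $\|e_k\|\le1$ such that
$$z_k=\Pi_{\lambda_k'}Q_ae_k-\Pi_{\lambda_k}Q_ae_k$$
satisfies $\|z_k\|_2>\tau$. We have $\|z_k\|\le2$ and $\operatorname{Lip}z_k\le2\lambda_k'$. Since $B\ge\tau^{-2}$, Lemma 2.1(ii) gives
$$\langle Q_ae_k,z_k\rangle\ge\tfrac12\|z_k\|_2^2 .\tag{2.2}$$

Define $Z_0=1$ and
$$Z_k(x,y)=\prod_{i\le k}\big(1+\tfrac14z_i(x)e_i(y)\big).$$
Every factor lies in $[1/2,3/2]$. The numbers $\lambda_i'$ grow geometrically, so $\operatorname{Lip}Z_{k-1}(\cdot,y)\le2^k\lambda_k/B$. By Lemma 2.1(ii), for every $y$,
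$$\Big|\int(Z_k-Z_{k-1})(x,y)\,\nu(dx)\Big|\le\tfrac14|\langle z_k,Z_{k-1}(\cdot,y)\rangle|\le\frac{2^{k-3}}B .$$
Summing over $k$ gives $\int Z_n\,d(\nu\otimes\mu)\le2$.

The measure $\mathbb Q(dx,dy)=q(y|x,a)\nu(dx)\mu(dy)$ has mass at most one and is bounded by $M\,\nu\otimes\mu$. Since $\log Z\le\log(2M)+Z/(2M)$,
$$\int\log Z_n\,d\mathbb Q\le1+\log2M .$$
On the other hand, $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. Together with (2.2), this gives
$$\int\log Z_n\,d\mathbb Q\ge\sum_{k=1}^n\Big(\tfrac14\langle Q_ae_k,z_k\rangle-\tfrac1{16}\|z_k\|_2^2\Big)>\frac{n\tau^2}{16}.$$
This contradicts the choice of $n$. ∎

On a quiet pair, the bounded-density part of the kernel can be cancelled by a slowly varying correction. To state this, write
$$\operatorname{ex}(f,u)=\|(|f|-u)_+\|_2$$
for the excess of $|f|$ over the level $u$.

**Lemma 2.3.** *Let $(\lambda,\lambda')$ be quiet and $0<u\le\varepsilon$. Let $e$ be bounded and measurable, with $\operatorname{Lip}P_ae\le\lambda'\varepsilon$. There is a function $w$ with $\|w\|\le u$, $\operatorname{Lip}w\le\lambda\varepsilon$ and*
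$$\operatorname{ex}(P_ae-w,\sigma u)\le\sqrt{2|\mathsf A|}\operatorname{ex}(e,u)+\tau\varepsilon .$$

*Proof.* By scaling, assume that $\varepsilon=1$. Let $e'$ be $e$ clipped to $[-u,u]$, and put
$$\psi=Q_ae'+P_a(e-e'),\qquad w=\Pi_\lambda Q_ae' .$$
Then $\|w\|\le u$ and $\operatorname{Lip}w\le\lambda$. Also $\|P_ae-\psi\|=\|S_ae'\|\le\sigma u$. By Lemma 2.1(i), $|P_ae-\Pi_{\lambda'}\psi|\le\sigma u$ holds $\nu$-almost everywhere. Therefore
$$\operatorname{ex}(P_ae-w,\sigma u)\le\|\Pi_{\lambda'}\psi-\Pi_{\lambda'}Q_ae'\|_2+\|\Pi_{\lambda'}Q_ae'-w\|_2\le\|P_a(e-e')\|_2+\tau .$$
Now use (2.1) and $\|e-e'\|_2=\operatorname{ex}(e,u)$. ∎

## 3. Regularity of Value Functions

Fix $\alpha\in(0,1)$ and $\bar\beta\in(0,1]$ such that
$$\theta:=\bar\beta\,\sigma^{1-\alpha}L^\alpha<1,\tag{3.1}$$
and let $0<\beta\le\bar\beta$. If $\sigma=0$, replace it by a positive number for which (3.1) still holds. Choose an integer $m\ge1$ with $(1+3m/\sigma)\theta^m\le1/8$, and set
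$$R=(L/\sigma)^m,\qquad C_1=16mL^mR,\qquad \tau=\frac1{\sqrt{2M}}\Big(\frac{\bar\beta\sigma}{2|\mathsf A|^2}\Big)^m .$$
Quiet pairs refer to this $\tau$. The choice of $R$ gives
$$(\bar\beta\sigma)^m=\theta^mR^{-\alpha},\qquad(\bar\beta L)^m=\theta^mR^{1-\alpha}.\tag{3.2}$$

We measure regularity at the scale $\ell>0$ by the seminorm
$$N_\ell(f)=\inf_g\max\big\{\ell^{-\alpha}\|f-g\|,\ \ell^{1-\alpha}\operatorname{Lip}g\big\}.$$
Directly from the definition,
$$N_\ell(f)\le\ell^{-\alpha}\|f\|,\qquad N_{\ell'}(f)\le\max\{(\ell/\ell')^\alpha,(\ell'/\ell)^{1-\alpha}\}N_\ell(f).\tag{3.3}$$
Taking $\ell=\rho(x,x')$ also shows that $[f]_\alpha\le3\sup_{\ell\le1}N_\ell(f)$.

The first lemma shows that $T^m$ improves regularity within a quiet range of scales.

**Lemma 3.1.** *Let $0<\ell_0\le\ell\le\ell_1\le1$ and $K\ge C_1$. Suppose that $(\lambda,\lambda')=(1/(C_1\ell_1),\,C_1/\ell_0)$ is quiet. If $\operatorname{Lip}f\le K\ell_0^{\alpha-1}$ and $N_{R\ell}(f)<K$, then $N_\ell(T^mf)<K/4$.*

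*Proof.* Put $\varepsilon=K(R\ell)^\alpha$ and $u_j=(\bar\beta\sigma)^j\varepsilon$. Choose $g_0$ with $\|f-g_0\|\le\varepsilon$ and $\operatorname{Lip}g_0\le\varepsilon/(R\ell)$. Given $g_j$, let $e_j=T^jf-g_j$. For $j<m$, let $w_{j,a}$ be the function that Lemma 2.3 provides for $e_j$, $u_j$ and $a$. Define
$$g_{j+1}=\min_a\{c(\cdot,a)+\beta P_ag_j+\beta w_{j,a}\}.$$

We first check that Lemma 2.3 applies at each step. By induction,
$$\operatorname{Lip}g_j\le(\bar\beta L)^j\operatorname{Lip}g_0+jL^j(1+\lambda\varepsilon),\qquad \operatorname{Lip}T^jf\le L^j(\operatorname{Lip}f+j).\tag{3.4}$$
Each of $1$, $\operatorname{Lip}f$, $\operatorname{Lip}g_0$ and $\lambda\varepsilon$ is at most $\varepsilon/\ell_0$. Hence, for $j<m$,
$$\operatorname{Lip}P_ae_j\le3mL^m\varepsilon/\ell_0\le\lambda'\varepsilon ,$$
as required.

We next bound the errors. Pointwise,
$$|e_{j+1}|\le\bar\beta\max_a|P_ae_j-w_{j,a}| .\tag{3.5}$$
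Let $\xi_j=\operatorname{ex}(e_j,u_j)$. Then $\xi_0=0$, and Lemma 2.3 gives $\xi_{j+1}\le2|\mathsf A|^2\xi_j+|\mathsf A|\tau\varepsilon$. Thus $\xi_j\le(2|\mathsf A|^2)^j\tau\varepsilon$. By the choice of $\tau$, we have $\sqrt{2M}\,\xi_j\le u_j$ for $j\le m$.

It follows from (2.1) that $\|Q_ae_j\|\le u_j+\sqrt{2M}\,\xi_j\le2u_j$. Moreover, $\|S_ae_j\|\le\sigma\|e_j\|$ and $\|w_{j,a}\|\le u_j$. So (3.5) gives
$$\|e_{j+1}\|\le\bar\beta\sigma\|e_j\|+3\bar\beta u_j .$$
Consequently $\|e_m\|\le(1+3m/\sigma)u_m$. By (3.2) and (3.4),
$$\ell^{-\alpha}\|T^mf-g_m\|\le(1+3m/\sigma)\theta^mK\le K/8$$
and
$$\ell^{1-\alpha}\operatorname{Lip}g_m\le\theta^mK+mL^m(1+KR/C_1)<K/4 .\qquad∎$$

The value iterates need not satisfy the Lipschitz bound in Lemma 3.1. We therefore compare them with an approximate orbit that does. Fix an integer $t\ge1$ and put
$$\mathcal N(\ell)=\max\Big\{1,\ \max_{0\le i\le t}N_\ell(V_{im})\Big\}.$$

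**Lemma 3.2.** *If $(\lambda,\lambda')$ is quiet and $\lambda\ge1$, then $\mathcal N(1/\lambda')\le C_1^3\,t\,\mathcal N(1/\lambda)$.*

*Proof.* For $\lambda'\le C_1^2\lambda$, use (3.3). Otherwise put $\ell_0=C_1/\lambda'$ and $\ell_1=1/(C_1\lambda)$. By (3.3), it suffices to prove
$$\mathcal N(\ell_0)\le tK,\qquad\text{where }K=C_1\mathcal N(\ell_1).$$
This again follows from (3.3) if $(\ell_1/\ell_0)^\alpha\le t$. So assume that $t\ell_0^\alpha\le\ell_1^\alpha$.

We construct $U_0=0,U_1,\dots,U_t$ such that

1. $\operatorname{Lip}U_i\le K\ell_0^{\alpha-1}$;
2. $\|U_i-V_{im}\|\le iK\ell_0^\alpha/4$;
3. $N_\ell(U_i)\le K/2$ for all $\ell\in[\ell_0,R\ell_1]$.

Given $U_i$, Lemma 3.1 yields $N_\ell(T^mU_i)<K/4$ for all $\ell\in[\ell_0,\ell_1]$. Using the case $\ell=\ell_0$, choose $U_{i+1}$ satisfying property 1 and
$$\|U_{i+1}-T^mU_i\|\le K\ell_0^\alpha/4 .$$
Property 2 follows because $T$ is nonexpansive. For $\ell\in[\ell_0,\ell_1]$,
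$$N_\ell(U_{i+1})\le N_\ell(T^mU_i)+\tfrac14K(\ell_0/\ell)^\alpha\le K/2 .$$
For $\ell\in[\ell_1,R\ell_1]$, we compare with the true orbit instead:
$$N_\ell(U_{i+1})\le N_\ell(V_{(i+1)m})+\tfrac14tK(\ell_0/\ell_1)^\alpha\le R\,\mathcal N(\ell_1)+K/4\le K/2 .$$
This completes the construction. Properties 1 and 2 give $N_{\ell_0}(V_{im})\le tK$. ∎

**Theorem 3.3.** *Let Assumption 1 and (3.1) hold. For all $\beta\in(0,\bar\beta]$ and $t\ge1$,*
$$[V_t]_\alpha\le C'\,t^{CM\log M}.$$
*If also $\beta<1$, then $[V^*]_\alpha\le C'H^{CM\log M}$.*

*Proof.* Take $n$ and $B$ from Lemma 2.2, and put $r=|\mathsf A|n$. By the choice of $\tau$, we have $r\le CM\log M$.

Start with $i_0=0$. Given $i_k$, let $j_k$ be the least integer greater than $i_k$ for which $(B^{i_k},B^{j_k})$ is active, and set $i_{k+1}=j_k+1$. If there is no such integer, set $j_k=i_{k+1}=\infty$ and stop. By Lemma 2.2, this divides $[1,\infty)$ into at most $r$ intervals with left endpoints $B^{i_k}$.

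Let $B^{i_k}\le\lambda\le B^{i_{k+1}}$, with $\lambda$ finite. There is an integer $j$ with $i_k\le j<j_k$ and $B^j\le\lambda\le B^{j+2}$. The pair $(B^{i_k},B^j)$ is quiet, so Lemma 3.2 and (3.3) give
$$\mathcal N(1/\lambda)\le B^2C_1^3\,t\,\mathcal N(B^{-i_k}).$$
Since $\mathcal N(1)\le mt$, we obtain
$$\sup_{\ell\le1}\mathcal N(\ell)\le mt\,(B^2C_1^3t)^r .$$
By (1.2), $N_\ell(Tf)\le1+LN_\ell(f)$ for $\ell\le1$. Writing $V_t=T^jV_{im}$ with $j<m$ proves the first claim.

For the second, choose $\alpha'\in(\alpha,1)$ that still satisfies (3.1). Let $\ell=\rho(x,x')>0$ and $t=\lceil H(1+\log(1/\ell))\rceil$. Then $0\le V^*-V_t\le H\beta^t\le H\ell$, so
$$|V^*(x)-V^*(x')|\le C'\big(2H(1+\log(1/\ell))\big)^{CM\log M}\ell^{\alpha'}+H\ell .$$
The factor $\ell^{\alpha'-\alpha}$ absorbs the power of the logarithm. ∎

**Remark 1.** With bounded densities, one may take $\bar\beta=1$ and any $\alpha<1$, whatever the value of $L$. Remark 2 below shows that the range (3.1) is optimal up to its endpoint, and that the degree is optimal up to the factor $\log M$.

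## 4. Minimax Sample Complexity

Let $\mathsf X=[0,1]^d$ with the maximum metric, and let $|\mathsf A|\ge2$. A learner knows $c,\beta,L,M,\sigma$, but not $p$ or $\mu$. It chooses pairs $(x,a)$, possibly adaptively, and each time receives a fresh draw from $p(\cdot|x,a)$. It then returns a stationary policy, which may be randomized.

Let $n^*(\epsilon,\beta)$ be the least number of queries with which some learner attains loss at most $\epsilon$, with probability at least $3/4$, for every model satisfying Assumption 1.

### 4.1. A Multilevel Estimator

The fine-scale components of a Hölder function need fine grids. They also have small range, so they need few samples at each grid point.

**Lemma 4.1.** *Let $0<\alpha\le d/(d+2)$, $K\ge1$ and $\eta,\zeta\in(0,1/2]$. Given $f$ with $[f]_\alpha\le K$, all the functions $P_af$ can be estimated within $\eta$ in supremum norm, with probability at least $1-\zeta$, using at most*
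$$C(K/\eta)^{d/\alpha}\log^{d+4}\big(K/(\eta\zeta)\big)$$
*queries.*

*Proof.* Put $b_j=2K2^{-j\alpha}$ and
$$f_j(x)=\inf_y\{f(y)+K2^{j(1-\alpha)}\rho(x,y)\}.$$
These functions increase with $j$, and $0\le f-f_j\le b_j/2$. Let $\phi_0=f_0$, and let $\phi_j=f_j-f_{j-1}$ for $j\ge1$. Then $\phi_j$ has oscillation at most $b_j$, and $\operatorname{Lip}\phi_j\le2^jb_j$.

Let $I$ be the least integer with $b_I\le\eta$, and put $\eta'=\eta/(4I+4)$. At level $j\le I$, partition $\mathsf X$ into at most $(2/h_j)^d$ cubes of side at most
$$h_j=\frac{\eta'}{L2^jb_j}\le1 .$$
On each cube, $P_a\phi_j$ varies by at most $\eta'$.

There are $Z\le C(I+1)^{d+1}2^{Id}$ triples consisting of a level, a cube and an action. For each triple, average $\phi_j$ over $\lceil(b_j/\eta')^2\log(2Z/\zeta)\rceil$ draws at the center of the cube. By Hoeffding's inequality, all these averages are within $\eta'$ of their means with probability at least $1-\zeta$. Their sum over the levels then estimates $P_af$ within $2(I+1)\eta'+\eta/2=\eta$.

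Since $b_j/\eta\le2^{(I-j)\alpha}$, the number of queries is at most
$$C(I+1)^{d+2}\log(2Z/\zeta)\sum_{j=0}^I2^{jd+(I-j)\alpha(d+2)}.$$
Every summand is at most $2^{Id}\le(4K/\eta)^{d/\alpha}$. ∎

### 4.2. A Testing Lemma

All our lower bounds hide a better action in a small ball. Write $x^{(1)}$ for the first coordinate of $x$, and put $\mathsf X_0=\{x^{(1)}\le1/2\}$.

**Lemma 4.2.** *Let $(p_0,c)$ satisfy Assumption 1 and be independent of the action, with value function $V^\circ$. Suppose that $p_0(\mathsf X_0|x)=1$ for all $x$, and that $p_0(\cdot|x)=\nu_0$ for $x^{(1)}\ge1/2$. Let $\nu_1\in\mathcal P(\mathsf X_0)$ obey the bound in Assumption 1(c) with the same $\mu$. Suppose that*
$$W_1(\nu_0,\nu_1)\le h\le\tfrac14,\qquad\int V^\circ\,d(\nu_0-\nu_1)\ge\gamma>0 .$$
*Then, for $\epsilon<\beta\gamma/2$,*
$$n^*(\epsilon,\beta)\ge\tfrac18(8h)^{-d}\max\{1,\ 1/\mathrm{KL}(\nu_0\|\nu_1)\}.$$
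*The same holds if $W_1$ is replaced, here and in Assumption 1(b), by a maximum mean discrepancy.*

*Proof.* The set $\mathsf X\setminus\mathsf X_0$ contains at least $(8h)^{-d}$ disjoint open balls of radius $h$. Run a successful learner with $n$ queries on $p_0$, and let $\pi$ be its output. Some ball, with center $z$, receives an expected number $\bar n\le n(8h)^d$ of queries. For some action $a^*$, the event $F=\{\pi(a^*|z)>1/2\}$ has probability at most $1/2$. Define
$$p_1(\cdot|x,a)=p_0(\cdot|x)+1_{\{a=a^*\}}\big(1-\rho(x,z)/h\big)_+(\nu_1-\nu_0).$$
This kernel is $L$-Lipschitz on each closed half of the cube, and hence on the cube. It satisfies Assumption 1(c) by convexity.

The value function of $p_1$ equals $V^\circ$ on $\mathsf X_0$. So at $z$, every action other than $a^*$ loses at least $\beta\gamma$. By (1.4), $F$ must have probability at least $3/4$ under $p_1$.

The two runs can be coupled until the first query in the ball, which gives $\bar n\ge1/4$. Pinsker's inequality, the chain rule and the convexity of relative entropy also give $1/8\le\bar n\,\mathrm{KL}(\nu_0\|\nu_1)$. ∎

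### 4.3. The Exponent and the Dependence on the Horizon

**Theorem 4.3.** *Let $\kappa(\cdot)$ be given by (1.1).*

*(i) For every $\sigma\in[0,1]$ and $\beta\in(0,1)$,*
$$\lim_{\epsilon\to0}\frac{\log n^*(\epsilon,\beta)}{\log(1/\epsilon)}=\kappa(\beta).$$

*(ii) If $\sigma<1$ and $\kappa>\kappa(1)$, then for all $\beta\in(0,1)$ and $\epsilon\in(0,1]$,*
$$n^*(\epsilon,\beta)\le C'H^{CM\log M}\epsilon^{-\kappa}.$$

*(iii) For every $\sigma$ and all sufficiently large $H$, we have $n^*(1,\beta)\ge c'H^{d(\lfloor M\rfloor-2)}$.*

*(iv) If $\sigma=1$ and $H\ge2$, then $n^*(1/20,\beta)\ge c'L^{dH/2}$.*

*Proof. Upper bounds.* Take $\bar\beta=\beta$ for (i) and $\bar\beta=1$ for (ii). Given $\kappa>\kappa(\bar\beta)$, choose $\alpha$ with $\kappa(\bar\beta)<d/\alpha<\kappa$. Then $\alpha<d/(d+2)$ and (3.1) holds. Let $K\ge1$ be the bound on $[V^*]_\alpha$ from Theorem 3.3, and put $\eta=\epsilon/(4H^2)$.

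Start from $\hat V_0=0$. Given $\hat V_t$, estimate $P_a\hat V_t$ within $\eta$ by Lemma 4.1, using fresh samples. Set
$$\hat G_t(\cdot,a)=c(\cdot,a)+\beta\,\widehat{P_a\hat V_t},\qquad \hat V_{t+1}(x)=\inf_y\Big\{\min_a\hat G_t(y,a)+K\rho(x,y)^\alpha\Big\}.$$
The infimum over $y$ produces a function with Hölder constant at most $K$. This operation is nonexpansive in the supremum norm and fixes $V^*$. If the estimates succeed, then
$$\|\hat V_{t+1}-V^*\|\le\|\hat G_t-G^*\|\le\beta\|\hat V_t-V^*\|+\eta .$$
For $t=\lceil H\log(1/\eta)\rceil$, we get $\|\hat G_t-G^*\|\le2H\eta$. By (1.4), a greedy policy has loss at most $4H^2\eta=\epsilon$.

Taking $\zeta=1/(4t+4)$ in each round makes the total failure probability at most $1/4$. The total number of queries is at most $C'H^{CM\log M}\epsilon^{-\kappa}$.

*Lower bounds.* We apply Lemma 4.2 three times, with $c(x)=1-x^{(1)}$. Identify $y\in[0,1]$ with $(y,0,\dots,0)$.

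*First construction.* Let
$$p_0(\cdot|x)=\nu_0=\mu=\tfrac12(\delta_0+\delta_{1/2}),\qquad \nu_1=(\tfrac12-h)\delta_0+(\tfrac12+h)\delta_{1/2}.$$
Then $\gamma=h/2$ and $\mathrm{KL}(\nu_0\|\nu_1)\le4h^2$. Taking $h=5\epsilon/\beta$ shows that the lower limit in (i) is at least $d+2$.

*Second construction.* For $\sigma>0$, put $\Lambda=L/\sigma$ and $\Phi(y)=\min\{\Lambda y,\ \Lambda(\tfrac12-y)_+,\ \tfrac12\}$. For an integer $t\ge0$, let $h=\Lambda^{-t}/4$ and
$$p_0(\cdot|x)=\sigma\delta_{\Phi(x^{(1)})}+(1-\sigma)\delta_0,\qquad \nu_0=\mu=\delta_0,\qquad \nu_1=\sigma\delta_h+(1-\sigma)\delta_0 .$$
The state $0$ is absorbing and has maximal cost. From $h$, the chain is at $1/4$ at time $t$ with probability $\sigma^t$. Hence
$$V^\circ(0)-V^\circ(h)\ge(\beta\sigma)^t/4 .\tag{4.1}$$
Lemma 4.2 gives
$$n^*(\epsilon,\beta)\ge2^{-d-3}\Lambda^{dt}\qquad\text{whenever }\epsilon<(\beta\sigma)^{t+1}/8 .$$
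This completes the proof of (i). For (iv), take $t=\lfloor H/2\rfloor-1$, so that $\beta^{t+1}\ge1/2$.

*Third construction.* Let $m=\lfloor M\rfloor-2$. Take $H\ge2$ with $(L-1)H>1$, and put
$$y_j=\tfrac14\big((L-1)H\big)^{-j},\qquad0\le j\le m .$$
Let $p_0$ depend only on $x^{(1)}$. Set it equal to $\delta_0$ at $0$ and on $[1/2,1]$, and set
$$p_0(\cdot|y_0)=\delta_{y_0},\qquad p_0(\cdot|y_j)=\beta\delta_{y_j}+(1-\beta)\delta_{y_{j-1}}\quad(j\ge1).$$
Between consecutive nodes, interpolate the measures linearly. Every slope in $W_1$ is at most $\max\{1,\ \beta+(1-\beta)(L-1)H\}\le L$. Assumption 1(c) holds with $\sigma=0$ when $\mu$ is uniform on $\{0,y_0,\dots,y_m\}$.

The expected discount factor over a passage from $y_j$ to $y_{j-1}$ is $\beta/(1+\beta)\ge1/3$. Therefore
$$V^\circ(0)-V^\circ(y_m)\ge3^{-m}H/4 .\tag{4.2}$$
Lemma 4.2 with $\nu_0=\delta_0$, $\nu_1=\delta_{y_m}$ and $h=y_m$ proves (iii). ∎

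**Remark 2.** By (4.1), $[V^*]_\alpha$ can be infinite when $\beta\sigma^{1-\alpha}L^\alpha>1$. By (4.2), it can be at least $c'H^{1+\alpha(\lfloor M\rfloor-2)}$, even when $\sigma=0$.

## 5. Applications

### 5.1. Robustness under Strong and Weak Kernel Mean Embedding Distances

Let $\hat p$ be an approximate model with the same cost. Write $\hat V$ and $\hat G$ for its optimal value and action-value functions, and let $\hat\pi$ be greedy for $\hat G$. Put
$$\Delta=\max_a|(\hat P_a-P_a)V^*|,\qquad \mathcal E=\max_a|\hat G-G^*|(\cdot,a).$$
The optimality equations give
$$|\hat V-V^*|\le\mathcal E\le\Delta+\beta\max_a\hat P_a\mathcal E .\tag{5.1}$$
Under the hypotheses of Theorem 3.3, it follows from (1.3), (1.4) and (5.1) that, for an arbitrary kernel $\hat p$,
$$\|J(\hat\pi,\cdot)-V^*\|\le C'H^{CM\log M}\sup_{x,a}W_1\big(p(\cdot|x,a),\hat p(\cdot|x,a)\big)^\alpha .\tag{5.2}$$

We now turn to the topologies of [13]. Let $\mathsf X=[0,1]^d$, let $\mu$ be Lebesgue measure, and fix $s\ge1$ with $s>d/2$. Let $k$ be the Matérn kernel whose reproducing kernel Hilbert space $\mathcal H_k$ consists of the restrictions of functions in the Sobolev space $W^{s,2}(\mathbb R^d)$. For a finite signed measure $\zeta$, the maximum mean discrepancy norm is
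$$\|\zeta\|_k=\sup\Big\{\int f\,d\zeta:\ \|f\|_{\mathcal H_k}\le1\Big\}.$$
Define
$$d_{\rm str}(p,\hat p)=\max_a\Big(\int\|p(\cdot|x,a)-\hat p(\cdot|x,a)\|_k^2\,\mu(dx)\Big)^{1/2},$$
$$d_{\rm wk}(p,\hat p)=\max_a\big\|\mu(dx)p(dy|x,a)-\mu(dx)\hat p(dy|x,a)\big\|_{k\otimes k}.$$
The first distance metrizes the strong kernel mean embedding topology with exponent $2$. The second metrizes weak convergence of the joint laws. By the equivalence theorem in [13, Section 3.3], this is the weak kernel mean embedding topology.

Measure the errors in the value and in the policy together by
$$\mathcal D(p,\hat p)=\int\Big(|\hat V-V^*|+J(\hat\pi,\cdot)-V^*\Big)\,d\mu .$$

**Theorem 5.1.** *Let $(p,c)$ satisfy Assumption 1 with $\sigma=0$ and with $\mu$ equal to Lebesgue measure. Let $\hat p$ have Lebesgue densities bounded by $M$, and let $\alpha,\beta\in(0,1)$.*

*(i) We have $\mathcal D(p,\hat p)\le C'H^{CM\log M}d_{\rm str}(p,\hat p)^{\alpha/s}$.*

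*(ii) If $\hat p$ also satisfies Assumption 1(b), then $\mathcal D(p,\hat p)\le C'H^{CM\log M}d_{\rm wk}(p,\hat p)^{\alpha/(2s)}$.*

*(iii) Let $|\mathsf A|\ge2$. Even for fixed $\beta$, no uniform bound holds with an exponent above $1/s$ in (i), or above $1/(2s)$ in (ii).*

*Proof.* By (5.1), the number $b=\max_a\|\hat P_a\mathcal E\|$ satisfies $b\le M\int\Delta\,d\mu+\beta b$. Hence $\int\mathcal E\,d\mu\le2HM\int\Delta\,d\mu$. Starting from $\mu$, every state $x_t$ has density at most $M$. So (1.4) gives
$$\mathcal D(p,\hat p)\le6H^2M^2\int\Delta\,d\mu .\tag{5.3}$$
Since $\mathcal D\le2H$, we may assume that the relevant distance is at most some $\delta\in(0,1]$.

We use a standard smoothing estimate. If $\|f\|+[f]_\alpha\le K$ and $0<\ell\le1$, there is $f_\ell\in\mathcal H_k$ with
$$\|f-f_\ell\|\le CK\ell^\alpha,\qquad\|f_\ell\|+[f_\ell]_\alpha\le CK,\qquad\|f_\ell\|_{\mathcal H_k}\le CK\ell^{\alpha-s}.\tag{5.4}$$
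To obtain it, extend $f$ to a compactly supported Hölder function and convolve with a smooth bump of width $\ell$. Derivatives of order $j\ge1$ are then $O(K\ell^{\alpha-j})$, and interpolation covers noninteger $s$.

Take $K=\|V^*\|+[V^*]_\alpha$, $v=(V^*)_\ell$ and $F=(\hat P_a-P_a)v$. By (5.3) and Theorem 3.3 with $\bar\beta=1$, it suffices to show that $\|F\|_{L_2(\mu)}\le CK\ell^\alpha$. Here $\ell=\delta^{1/s}$ in (i), and $\ell=\delta^{1/(2s)}$ in (ii).

In (i), this follows from $\|F\|_{L_2(\mu)}\le\delta\|v\|_{\mathcal H_k}$. In (ii), both kernels are Lipschitz, so (1.3) gives $\|F\|+[F]_\alpha\le CK$. Apply (5.4) to $F$, and test the two joint laws against $F_\ell\otimes v$:
$$\int F^2d\mu=\int F(F-F_\ell)\,d\mu+\int FF_\ell\,d\mu\le CK\ell^\alpha\|F\|_{L_2(\mu)}+C\delta K^2\ell^{2\alpha-2s}.$$
Since $\delta=\ell^{2s}$, this proves (ii).

For (iii), choose a nonzero smooth function $\chi$ with $0\le\chi\le1$. Take it compactly supported in the open cube and invariant under $x^{(1)}\mapsto1-x^{(1)}$. Put
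$$\phi(x)=\chi(x)\sin\big(n(x^{(1)}-\tfrac12)\big).$$
By symmetry, $\int\phi\,d\mu=\int\phi|\phi|\,d\mu=0$. Assign signs $\omega_a=\pm1$ to the actions, using both signs. For a small constant $\gamma>0$, set
$$c(x)=\frac{\gamma(1+\phi(x))}n,\qquad p(dy|x,a)=\big(1+\gamma\omega_a\phi(x)\phi(y)\big)\,dy .$$
Let $\hat p$ be the same kernel with the signs reversed.

We have $\operatorname{Lip}\phi=O(n)$. Integration by parts gives $\int f\phi\,d\mu=O(1/n)$, uniformly over $1$-Lipschitz $f$. So both models satisfy Assumption 1 for small $\gamma$ and all $n\ge1$. The Fourier transform of $\phi$ is a combination of two translates of a Schwartz function, so $\|\phi\mu\|_k=O(n^{-s})$. Thus $d_{\rm str}=O(n^{-s})$ and $d_{\rm wk}=O(n^{-2s})$.

In both models, the optimality equation shows that the value function is $c$ plus a linear combination of $1$ and $|\phi|$. Its integral against $\phi$ is therefore $(\gamma/n)\int\phi^2d\mu$, which is positive and of order $1/n$. The two models choose opposite signs wherever $\phi\ne0$. The first term of (1.4) now bounds $\mathcal D$ below by a constant multiple of $1/n$. ∎

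**Remark 3.** An estimator with values in $L_2(\mu;\mathcal H_k)$ need not be a stochastic kernel. One may replace it by a nearly nearest kernel in the class of Theorem 5.1, which increases its error by at most a constant factor. The hypotheses of Theorem 5.1 differ from those of [13]: we require Lipschitz continuity in $W_1$, but no continuity of the densities.

### 5.2. The Average Cost Criterion

Because the preceding bounds are polynomial in $H$, they survive the vanishing discount argument.

**Theorem 5.2.** *Let Assumption 1 hold with $\sigma<1$. Suppose that the average cost optimality equation*
$$g^*+h=\min_a\{c(\cdot,a)+P_ah\}$$
*has a solution with $g^*$ constant and $h$ measurable, where $0\le h\le D$ for a known $D$. Let $\epsilon\in(0,1)$, and choose $\beta$ so that $H=(D+1)/\epsilon$. Each of the following yields a policy with average cost at most $g^*+\epsilon$ from every initial state.*

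*(i) Solve the $\beta$-discounted problem for any kernel within uniform Wasserstein distance $c'H^{-CM\log M}$ of $p$.*

*(ii) On $[0,1]^d$, run the learner of Theorem 4.3(ii) with $C'H^{CM\log M}$ queries. This succeeds with probability at least $3/4$.*

*Proof.* Since $\sigma<1$, condition (3.1) holds with $\bar\beta=1$ and some $\alpha>0$. By (5.2) or Theorem 4.3(ii), each procedure gives a stationary policy $\pi$ with discounted loss at most $1$.

Since $h\ge0$, we have $T(h+Hg^*)\le h+Hg^*$, and so $V^*\le D+Hg^*$. Hence $W=J(\pi,\cdot)$ satisfies $(1-\beta)W\le g^*+\epsilon$. With $c_\pi$ and $P_\pi$ denoting the cost and kernel under $\pi$,
$$c_\pi=W-P_\pi W+(1-\beta)P_\pi W\le W-P_\pi W+g^*+\epsilon .$$
Take expectations along the trajectory, sum, and divide by the number of steps. ∎

### 5.3. Lipschitz Continuity in Maximum Mean Discrepancy

Theorem 5.1 uses the embedding to measure error and the Wasserstein distance to measure regularity. One might try to use the embedding for both. The model can then be estimated at a polynomial rate by local averaging in $\mathcal H_k$. Near-optimal control, however, requires superpolynomially many samples.

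**Theorem 5.3.** *Let $d\ge3$ and $|\mathsf A|\ge2$. Let $k$ be any continuous positive semidefinite kernel on $[0,1]^d$, normalized so that $k(x,x)\le1$. Replace $W_1$ in Assumption 1(b) by the maximum mean discrepancy of $k$. Then, even for $M=2$ and $\sigma=0$, and for every $\beta\in(0,1)$,*
$$\lim_{\epsilon\to0}\frac{\log n^*(\epsilon,\beta)}{\log(1/\epsilon)}=\infty .$$

*Proof.* Fix an integer $m\ge400$. Put $h_1=1/(8m)$ and $h_{j+1}=h_j^{3/2}$. Divide $\mathsf X_0$ into $m$ slabs of width $1/(2m)$. Using three coordinates, place $2n_j$ disjoint open balls of radius $h_j$ in the $j$-th slab, where $n_j\ge1/(400mh_j^3)$.

Pair their centers $z$, and give opposite signs $\omega_z=\pm1$ to the members of each pair. Define
$$\zeta_j=\frac1{2n_j}\sum_z\omega_z\delta_z,\qquad \vartheta_j(x)=\sum_z\omega_z\big(1-\rho(x,z)/h_j\big)_+ .$$
If the pairs are oriented independently and uniformly at random, then $\mathbb E\|\zeta_j\|_k^2\le1/n_j$. We may therefore fix signs for which $\|\zeta_j\|_k\le mh_{j+1}$. Set
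$$\mu=\frac1m\sum_{j=1}^m|\zeta_j|,\qquad p_0(\cdot|x)=\mu+\frac1m\sum_{j=1}^{m-1}\vartheta_{j+1}(x)\zeta_j,\qquad c=\tfrac12+h_1\vartheta_1 .$$
The kernel $p_0$ has $\mu$-densities in $[0,2]$. It is $1$-Lipschitz for $\|\cdot\|_k$ on each slab and is constant for $x^{(1)}\ge1/2$. It is therefore $1$-Lipschitz on the cube.

We have $\int\vartheta_j\,d\mu=0$ and $\int\vartheta_j\,d\zeta_i=1_{\{i=j\}}$. So the transition operator sends $\vartheta_j$ to $\vartheta_{j+1}/m$ for $j<m$, and sends $\vartheta_m$ to zero. Hence
$$V^\circ=\frac H2+h_1\sum_{j=1}^m(\beta/m)^{j-1}\vartheta_j .$$
Apply Lemma 4.2 with $\nu_0=\mu$, $\nu_1=\mu-\zeta_m/m$ and $h=h_{m+1}$. It gives
$$n^*(\epsilon,\beta)\ge8^{-d-1}(8m)^{d(3/2)^m}\qquad\text{whenever }\epsilon<\frac{(\beta/m)^m}{16m}.$$
For small $\epsilon$, take the largest such $m$. Then $\log(1/\epsilon)=O(m\log m)$, while $\log n^*$ grows at least exponentially in $m$. ∎

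## 6. Conclusion

For time-homogeneous Wasserstein-Lipschitz models with finitely many actions, Doeblin's condition can replace contraction in robustness and learning bounds. It gives Hölder value functions with constants polynomial in the horizon. The minimax learning exponent depends on the discount factor, the Lipschitz constant, the dimension and the undominated mass $\sigma$. The density bound $M$ does not affect this exponent, but it governs the degree of the dependence on the horizon. With bounded densities, the kernel mean embedding topologies of [13] give quantitative robustness in both their weak and strong forms.

We have not closed the gap between $M$ and $M\log M$ in the degree, and we have not determined the $\epsilon^{o(1)}$ factor in the sample complexity. The constants in our proofs are large. Infinite action sets also remain open.

## References

[1] K. Asadi, D. Misra and M. L. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.

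[2] A. Azouani, E. Olson and E. S. Titi. Continuous data assimilation using general interpolant observables. *J. Nonlinear Sci.* 24, 2014.

[3] A. Bernstein and N. Shimkin. Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains. *Mach. Learn.* 81, 2010.

[4] J. L. Doob. *Stochastic Processes*. Wiley, 1953.

[5] S. Heinrich. Monte Carlo complexity of global solution of integral equations. *J. Complexity* 14, 1998.

[6] K. Hinderer. Lipschitz continuity of value functions in Markovian decision processes. *Math. Methods Oper. Res.* 62, 2005.

[7] A. D. Kara and S. Yüksel. Robustness to incorrect system models in stochastic control. *SIAM J. Control Optim.* 58, 2020.

[8] H. Hennion and L. Hervé. *Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness*. Springer, 2001.

[9] G. Keller and C. Liverani. Stability of the spectrum for transfer operators. *Ann. Scuola Norm. Sup. Pisa* 28, 1999.

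[10] D. Maran, A. M. Metelli and M. Restelli. Tight performance guarantees of imitator policies with continuous actions. *AAAI*, 2023.

[11] D. Maran, A. M. Metelli, M. Papini and M. Restelli. No-regret reinforcement learning in smooth MDPs. arXiv:2402.03792, 2024.

[12] R. Ortner and D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. *NeurIPS*, 2012.

[13] N. Saldi and S. Yüksel. Kernel mean embedding topology: Weak and strong forms for stochastic kernels and implications for model learning. arXiv preprint, February 2025.

[14] N. Saldi, S. Yüksel and T. Linder. On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. *Math. Oper. Res.* 42, 2017.

[15] D. Shah and Q. Xie. Q-learning with nearest neighbors. *NeurIPS*, 2018.

[16] T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.* 1, 2006.

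[17] Y. Zhou, Y. Song and S. Yüksel. Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116, 2024.
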